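# ON THE EXACT MINIMAX RISK FOR THE WEIGHTS OF A FINITE MIXTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weights of a mixture of $k$ known, linearly independent densities are to be estimated from $n$ observations. Let $\kappa$ be the supremum, over the weights, of the sum of their $k$ Cramér–Rao standard deviations. An unbiased estimator is constructed whose maximal risk is within a factor $1+o(1)$ of the minimax risk, in all norms simultaneously, whenever $n/(\kappa^2\log k)\to\infty$. This risk is identified as the expected norm of a normal vector. The error bounds are nonasymptotic and involve only universal constants, so $k$ and the components may vary with $n$. The factor $\kappa^2$ in the condition is necessary for every family of components, and the factor $\log k$ is necessary for some.

*Key words:* mixing weights, minimax constant, growing dimension, asymptotic normality, convex order, van Trees inequality.

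## 0. Introduction.

Huang and Pao [10] estimated the weights of known components by minimizing a weighted $L_2$ distance from a kernel density estimate. Their main theorem gives strong consistency, asymptotic normality and an almost sure rate of nearly $n^{-1/3}$. For fixed components and positive weights, classical theory gives more. Boes [4] studied unbiased estimators and the Cramér–Rao bound, and Hájek's theorem [7] identifies the best limiting risk. This theory does not say how large $n$ must be when the components are numerous or nearly dependent.

Later work has supplied finite sample bounds. For one linear functional, Juditsky and Nemirovski [11] and Polyanskiy and Wu [16] determine the minimax risk up to a universal factor. For a vector, the estimators of [12], [13] are nearly minimax under structural assumptions on the noise, the parameter set and the norm. For topic models, Arora et al. [1] and Bing et al. [3] bound the error in the weights through condition numbers, and [2] proves asymptotic normality for fixed $k$. Compton et al. [5] obtain the squared Hellinger rate $k/n$ for the mixture density with arbitrary components. The exact constant for the $\ell_1$ risk is known when the components have disjoint supports (Kamath et al. [14]; see also [8]).

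In this paper the minimax risk is found with its exact constant, for arbitrary linearly independent components and every norm, under the single condition $n/(\kappa^2\log k)\to\infty$. One estimator attains it in all norms, and the condition cannot be weakened in general. As far as we know, this is new even for the $\ell_1$ norm. Below the threshold we give bounds only for that norm.

The proof rests on a central limit inequality and a van Trees inequality, both in the convex order (Lemmas 3 and 4). We have not seen these in the literature. They use Lindeberg's replacement method, the integration by parts behind the usual van Trees inequality [6], and the Ornstein–Uhlenbeck semigroup; see Hargé [9] for an earlier convex comparison with the normal law. The construction of the estimator uses medians of means [15] and Thompson's metric [17].

## 1. A class of unbiased mixing estimators.

Let $f=(f_1,\dots,f_k)^T$, $k\ge2$, be linearly independent probability densities on any measure space. We discard the set where all of them vanish. Let $\Delta$ be the simplex of weights and $\Delta^\circ$ its relative interior. The observations $X_1,X_2,\dots$ are independent with density $f_G=\sum g_if_i$, $G\in\Delta$.

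We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, $\mathbf 1=(1,\dots,1)^T$, and $Z$ for a standard normal vector. Inequalities between vectors are coordinatewise, and $\preceq$ is the semidefinite order. The letters $C,c$ denote positive universal constants.

For $H\in(0,\infty)^k$ put $\bar H=H/|H|_1$ and

$$I(H)=\int\frac{ff^T}{f_H},\qquad \psi_H=I(H)^{-1}\frac f{f_H},\qquad \Sigma(H)=\int(\psi_H-\bar H)(\psi_H-\bar H)^Tf_H. \tag{1.1}$$

The matrix $I(H)$ is finite because $f_i/f_H\le1/h_i$, and it is invertible by linear independence. Note that $\psi_{aH}=\psi_H$ and $\Sigma(aH)=a\Sigma(H)$.

The sample mean of $\psi_H$ minimizes $\int f_G^2w-\frac2n\sum_t f_G(X_t)w(X_t)$ over $G\in\mathbb R^k$, with $w=1/f_H$. This is an unsmoothed, unconstrained form of the criterion of [10]. On $\Delta^\circ$, $\Sigma$ is the Cramér–Rao matrix. Define

$$\sigma(H)=\big(\Sigma_{ii}(H)^{1/2}\big)_{i\le k},\qquad \kappa=\sup_{H\in\Delta^\circ}|\sigma(H)|_1,\qquad \varepsilon=\Big(\frac{\kappa^2\log k}{n}\Big)^{1/7}. \tag{1.2}$$

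**LEMMA 1.** (a) *$E_G\psi_H=G$ for all $G\in\Delta$, and $\mathbf 1^T\psi_H=1$.*

(b) *If $G\le aH$, then $\operatorname{Cov}_G\psi_H\preceq a\Sigma(H)$. If $G\in\Delta^\circ$, then $\Sigma(G)\preceq\operatorname{Cov}_G\psi_H$. If $H'\le aH$, then $\Sigma(H')\preceq a\Sigma(H)$.*

(c) *The function $|\sigma|_1$ is concave on $\Delta^\circ$, and $k-1\le\kappa^2<\infty$.*

(d) *For $H\in\Delta^\circ$ we have $\Sigma(H)=BB^T$, where $B$ maps $\mathbb R^{k-1}$ bijectively onto $\mathbf 1^\perp$. The function $\zeta=B^Tf/f_H$ satisfies*

$$\psi_H-H=B\zeta,\qquad E_H\zeta=0,\qquad E_H\zeta\zeta^T=\mathrm{Id},\qquad |\zeta|\le\max_i\sigma_i(H)/h_i.$$

**Proof.** Part (a) follows from $\int\psi_Hf^T=\mathrm{Id}$ and $I(H)H=\mathbf 1$.

The first claim of (b) follows from $f_G\le af_H$. The second follows from
$$E_G(\psi_H-\psi_G)\psi_G^T=\int(\psi_H-\psi_G)f^TI(G)^{-1}=0.$$
Applying both to $G=\bar H'$ gives the third.

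By (b), $u^T\Sigma(G)u=\min_H\operatorname{Var}_G(u^T\psi_H)$ is concave in $G$, and $\Sigma(G)\preceq\Sigma(\mathbf 1)$. Conditioning on the component from which the observation was drawn gives $\Sigma(G)\succeq\operatorname{diag}G-GG^T$. With $G=\mathbf 1/k$ this completes (c). Together with (a), it also shows that the kernel of $\Sigma(G)$ is spanned by $\mathbf 1$, so $B$ exists.

Finally, $\Sigma(H)=I(H)^{-1}-HH^T$ on $\Delta^\circ$. Hence $B\zeta=\psi_H-H$, which gives the moments of $\zeta$. The rows of $B$ have lengths $\sigma_i(H)$, so $|\zeta|\le\sum\sigma_i(H)f_i/f_H$. This proves (d). ∎

From now on $\varepsilon\le\varepsilon_0$, a sufficiently small universal constant. A quantity is called *negligible* if it is at most $C(k/\varepsilon)^Ck^{-c/\varepsilon}$. By the choice of $\varepsilon_0$, each negligible quantity below is at most $\varepsilon^2$.

To treat the boundary of $\Delta$ we enlarge the weights slightly. For $G\in\Delta$ let

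$$\Psi_G(H)=G+\frac\varepsilon k\mathbf 1+\frac\varepsilon\kappa\sigma(H).$$

By Lemma 1(b), $\Psi_G$ is a contraction with ratio $1/2$ for the complete metric $\rho(H,H')=\max_i|\log(h_i/h_i')|$ on $(0,\infty)^k$. Let $G^*$ be its fixed point. Since $|G^*|_1\le1+\varepsilon+\varepsilon|G^*|_1^{1/2}$, we have

$$G^*\ge G+\frac\varepsilon k\mathbf 1,\qquad |G^*|_1\le1+3\varepsilon,\qquad \sigma(G^*)\le\frac\kappa\varepsilon G^*. \tag{1.3}$$

The estimator imitates this iteration on a small part of the sample. Put

$$J=\Big\lceil\log_2\frac{\log(k/\varepsilon)}\varepsilon\Big\rceil,\qquad L=\Big\lceil\frac{\log k}\varepsilon\Big\rceil,\qquad \lambda_j=\frac\varepsilon\kappa e^{\varepsilon(J-j)},\qquad b_j=\Big\lceil\frac4{(\varepsilon\lambda_j)^2}\Big\rceil.$$

Start from $H_0=\mathbf 1$. In round $j=1,\dots,J$, take $L$ fresh groups of $b_j$ observations and average $\psi_{H_{j-1}}$ over each group. Let $\tilde G_j$ be the positive part of the coordinatewise median of these averages, and set

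$$H_j=\tilde G_j+\frac\varepsilon k\mathbf 1+\lambda_j\sigma(H_{j-1}).$$

Since $J\le Ck/\varepsilon$ and $\kappa^2\ge k-1$, the number of observations used is
$$m=L\sum b_j\le C\kappa^2\varepsilon^{-6}\log k=C\varepsilon n\le n/2.$$
Let $\hat H$ be $H_J$ with its coordinates capped at $2$. We propose

$$\hat G_n=\frac1{n-m}\sum_{t=m+1}^n\psi_{\hat H}(X_t). \tag{1.4}$$

(For $\varepsilon>\varepsilon_0$ take $m=0$ and $\hat H=\mathbf 1$.) This estimator is unbiased. Its coordinates sum to one but may be negative.

**LEMMA 2.** *For every $G\in\Delta$ there is an event $\mathcal E$, determined by $X_1,\dots,X_m$ and with $P_G(\mathcal E^c)$ negligible, on which*

$$G\le\hat H,\qquad \rho(\hat H,G^*)\le7\varepsilon. \tag{1.5}$$

**Proof.** Suppose $G\le H_{j-1}$ and condition on the earlier rounds. By Lemma 1(b) and Chebyshev's inequality, the $i$th coordinate of a group average differs from $g_i$ by more than $\varepsilon\lambda_j\sigma_i(H_{j-1})$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-L/8}$. Taking the positive part does not increase the error.

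If no coordinate fails, then $G\le H_j$ and $\rho(H_j,\Psi_G(H_{j-1}))\le\varepsilon(2+J-j)$. Thus, except with probability $kJe^{-L/8}$,

$$\rho(H_J,G^*)\le2^{-J}\log(k/\varepsilon)+\varepsilon\sum_{r\ge0}2^{-r}(2+r)\le7\varepsilon.$$

By (1.3), the cap is then inactive. ∎

On $\mathcal E$, the normalized vector $H=\hat H/|\hat H|_1$ satisfies, by (1.3), (1.5) and Lemma 1(b),

$$H\le\hat H\le e^{10\varepsilon}H,\qquad \Sigma(\hat H)\preceq e^{7\varepsilon}\Sigma(G^*),\qquad \sigma(H)\le\frac{2\kappa}\varepsilon H. \tag{1.6}$$

## 2. Some asymptotic and finite sample properties of $\hat G_n$.

For a seminorm $\|\cdot\|$ on $\mathbb R^k$ and a set $\Theta\subset\Delta$, define

$$\gamma(H)=E\|\Sigma(H)^{1/2}Z\|,\qquad \Gamma=\sup_{H\in\Delta^\circ}\gamma(H),\qquad R_n(\Theta)=\inf_T\sup_{G\in\Theta}E_G\|T-G\|.$$

The infimum is over all estimators based on $n$ observations whose coordinates sum to one. Put $R_n=R_n(\Delta)$ and

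$$\mathcal U(G)=\{G'\in\Delta:(1-\varepsilon)\bar G^*\le G'\le(1+\varepsilon)\bar G^*\},\qquad \eta(G)=\max_i\frac{1/k+\sigma_i(G)/\kappa}{g_i},$$

where $\bar G^*=G^*/|G^*|_1$. By (1.3), every point of $\mathcal U(G)$ is within $\ell_1$ distance $7\varepsilon$ of $G$.

**MAIN THEOREM.** *There are universal constants $\varepsilon_0,C>0$ such that the following hold for all $k\ge2$ and all linearly independent densities $f_1,\dots,f_k$.*

(i) (*Consistency*) *Let the components be fixed. For every $G\in\Delta$, $|\hat G_n-G|=O(\sqrt{\log n/n})$ with probability one. If $G\in\Delta^\circ$, then with probability one*

$$\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\,|\hat G_n-G|=\lambda_{\max}(\Sigma(G))^{1/2}.$$

(ii) (*Asymptotic normality*) *If $\varepsilon\le\varepsilon_0$, $G\in\Delta^\circ$, and $u$ is not a multiple of $\mathbf 1$, then*

$$\sup_x\Big|P_G\Big(\frac{\sqrt n\,u^T(\hat G_n-G)}{\sqrt{u^T\Sigma(G)u}}\le x\Big)-\Phi(x)\Big|\le C\varepsilon\,\eta(G),$$

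*where $\Phi$ is the standard normal distribution function. In particular, for fixed components and $G\in\Delta^\circ$, $\sqrt n(\hat G_n-G)$ converges in law to $N(0,\Sigma(G))$.*

(iii) (*Exact rate of convergence*) *If $\varepsilon\le\varepsilon_0$, then for every seminorm and every $G\in\Delta$,*

$$\sqrt n\,E_G\|\hat G_n-G\|\le(1+C\varepsilon)\gamma(G^*), \tag{2.1}$$

$$\sqrt n\,R_n(\mathcal U(G))\ge(1-C\varepsilon)\gamma(G^*). \tag{2.2}$$

*Consequently,*

$$(1-C\varepsilon)\frac\Gamma{\sqrt n}\le R_n\le\sup_{G\in\Delta}E_G\|\hat G_n-G\|\le(1+C\varepsilon)\frac\Gamma{\sqrt n}. \tag{2.3}$$

The principal result is (iii). The assertions for fixed components are of a classical kind and are included for comparison with [10]. We do not claim that the exponent $1/7$ in (1.2) is best.

**Proof of the Main Theorem.** (i) Here $\varepsilon$ is of order $n^{-1/7}$, so the probabilities $P_G(\mathcal E^c)$ are summable in $n$. Condition on $X_1,\dots,X_m$ and suppose $\mathcal E$ holds. The summands $\psi_{\hat H}(X_t)-G$ are independent and centered, with covariance at most $2\Sigma(\mathbf 1)$. They are $O(n^{1/7})$ by (1.6) and Lemma 1(d). Bernstein's inequality and the Borel–Cantelli lemma give the first claim.

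Let $G\in\Delta^\circ$. On $\mathcal E$ we have $|\hat H-G|=O(\varepsilon)$. The map $H\mapsto\psi_H$ is Lipschitz near $G$ for the supremum norm, so the centered function $\psi_{\hat H}-\psi_G$ is uniformly $O(\varepsilon)$. By Hoeffding's inequality and the Borel–Cantelli lemma, its average over $m<t\le n$ is $o(n^{-1/2})$ almost surely. Since $m=O(n^{6/7})$, it follows that

$$\hat G_n-G=\frac1n\sum_{t=1}^n(\psi_G(X_t)-G)+o(n^{-1/2})\quad\text{almost surely}.$$

The law of the iterated logarithm completes the proof of (i).

(ii) Write $\eta=\eta(G)\ge1$. We may assume $\varepsilon\eta\le1$. If $a=\max_i g_i^*/g_i$, the fixed point equation and Lemma 1(b) give $a\le1+\varepsilon\eta\sqrt a$. Hence $\sqrt a\le1+\varepsilon\eta$. With $s^2=u^T\Sigma(G)u$, we obtain on $\mathcal E$

$$s^2\le\operatorname{Var}_G(u^T\psi_{\hat H})\le u^T\Sigma(\hat H)u\le(1+C\varepsilon\eta)s^2,$$

where the variance is conditional on $\hat H$. Also $|u^T(\psi_{\hat H}-G)|\le Cs\kappa/\varepsilon$ by (1.6) and Lemma 1(d). The conditional Berry–Esseen error is therefore at most $C\kappa/(\varepsilon\sqrt n)\le C\varepsilon$. Replacing the conditional variance by $s^2$, and $n-m$ by $n$, adds at most $C\varepsilon\eta$. Since $P_G(\mathcal E^c)$ is negligible, (ii) follows.

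(iii) Let $\mathcal C$ be the class of $C^2$ functions $F$ on $\mathbb R^d$ with $0\preceq\nabla^2F\preceq\mathrm{Id}$. Write $Y\prec_\alpha Y'$ if

$$EF(Y)\le EF(Y')+\alpha\quad\text{for all }F\in\mathcal C. \tag{2.4}$$

Multiplying both vectors by $a$ multiplies $\alpha$ by $a^2$.

This relation controls all seminorms. Let $\nu$ be a seminorm on $\mathbb R^d$. Conditioning $Z$ on its component along $v$ gives

$$\sqrt{2/\pi}\,\nu(v)\le|v|\,E\nu(Z). \tag{2.5}$$

The function $F(x)=E\nu(x+sZ)$ is smooth, even and convex, and $\nu\le F\le\nu+sE\nu(Z)$. For a unit vector $v$, (2.5) gives
$$\partial_v^2F(x)=s^{-1}E[\partial_v\nu(x+sZ)\langle v,Z\rangle]\le s^{-1}E\nu(Z).$$
Taking $s=\sqrt\alpha$, we see that (2.4), even if known only for even $F$, implies

$$E\nu(Y)\le E\nu(Y')+2\sqrt\alpha\,E\nu(Z). \tag{2.6}$$

**LEMMA 3.** *Let $\xi_1,\dots,\xi_N$ be independent copies of a centered vector $\xi\in\mathbb R^d$ with $E\xi\xi^T\preceq\mathrm{Id}$ and $|\xi|\le b$. Suppose $0<\varepsilon\le1/3$ and $d\le b^2\le N\varepsilon^3$. Then*

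$$N^{-1/2}\sum\xi_t\prec_{dp}e^{2\varepsilon}Z,\qquad p=\exp\big(-N\varepsilon^3/(8b^2)\big).$$

**Proof.** For $F\in\mathcal C$ let $F_t(x)=EF(x+\sqrt tZ)$. Fix $t\ge\varepsilon$ and $|h|\le b/\sqrt N$. Under $N(h,t\,\mathrm{Id})$, the log likelihood ratio with respect to $N(0,t\,\mathrm{Id})$ has law $N(r/2,r)$, where $r=|h|^2/t\le b^2/(N\varepsilon)\le\varepsilon$. It exceeds $\varepsilon$ with probability at most $p$. Since $0\le v^T\nabla^2F\,v\le|v|^2$, it follows that

$$v^T\nabla^2F_t(x+h)v\le e^\varepsilon v^T\nabla^2F_t(x)v+p|v|^2.$$

Taylor's formula with integral remainder now gives

$$EF_t(x+\xi/\sqrt N)\le F_t(x)+\frac{e^\varepsilon\operatorname{tr}\nabla^2F_t(x)+dp}{2N}.$$

Put $a=e^{2\varepsilon}\le2$. For $t\le s\le t+a/N$, the density of $N(0,s\,\mathrm{Id})$ is at least $(t/s)^{d/2}$ times that of $N(0,t\,\mathrm{Id})$. Moreover $(t/s)^{d/2}\ge e^{-d/(N\varepsilon)}\ge e^{-\varepsilon}$. As $\operatorname{tr}\nabla^2F\ge0$, the heat equation yields

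$$F_{t+a/N}(x)-F_t(x)=\frac12\int_t^{t+a/N}\operatorname{tr}\nabla^2F_s(x)\,ds\ge\frac{e^\varepsilon}{2N}\operatorname{tr}\nabla^2F_t(x).$$

Hence $EF_t(x+\xi/\sqrt N)\le F_{t+a/N}(x)+dp/N$. Starting from $F\le F_\varepsilon$ and applying this $N$ times, we get
$$EF\Big(N^{-1/2}\sum\xi_t\Big)\le F_{\varepsilon+a}(0)+dp.$$
Finally, $F_t(0)$ is nondecreasing in $t$ and $\varepsilon+a\le e^{4\varepsilon}$. ∎

The next lemma says that if the score is less dispersed than a normal vector, then the error of estimation is more dispersed.

**LEMMA 4.** *Let $W$ be a bounded and $S$ a square integrable random vector in $\mathbb R^d$ such that*

$$E\operatorname{tr}\nabla^2F(W)=E\langle\nabla F(W),S\rangle\quad\text{for all }F\in C^2. \tag{2.7}$$

*If $S\prec_\alpha Z$, then $EF(Z)\le EF(W)+\alpha$ for every even $F\in\mathcal C$.*

**Proof.** This time let $F_t(x)=EF(e^{-t}x+\sqrt{1-e^{-2t}}Z)$. Then $F_t$ is even, $e^{2t}F_t\in\mathcal C$, $EF_t(Z)=EF(Z)$, and
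$$\partial_tF_t=\operatorname{tr}\nabla^2F_t-\langle x,\nabla F_t\rangle.$$
Put $D(t)=EF_t(W)-EF_t(Z)$. By (2.7), convexity, and the hypothesis on $S$,

$$D'(t)=E\langle\nabla F_t(W),S-W\rangle\le EF_t(S)-EF_t(W)\le\alpha e^{-2t}-D(t).$$

Therefore $e^tD(t)\le D(0)+\alpha$. Evenness gives $0\le F_t(x)-F_t(0)\le e^{-2t}|x|^2/2$, so $D(t)\ge-de^{-2t}/2$. Letting $t\to\infty$ gives $D(0)+\alpha\ge0$. ∎

We apply these lemmas with $d=k-1$ and $b=4\kappa/\varepsilon$. For $N\ge n/2$ we have $N\varepsilon^3/b^2\ge(\log k)/(32\varepsilon^2)$. Thus the numerical conditions of Lemma 3 hold, and $dp$ is negligible.

*Proof of* (2.1). Condition on $X_1,\dots,X_m$ and put $N=n-m$. On $\mathcal E$, take $B$ and $\zeta$ from Lemma 1(d) for $H=\hat H/|\hat H|_1$. Then
$$\psi_{\hat H}-G=e^{5\varepsilon}B\xi,\qquad \xi=e^{-5\varepsilon}(\zeta-E_G\zeta).$$
By (1.5) and (1.6), $E_G\xi\xi^T\preceq\mathrm{Id}$ and $|\xi|\le b$. Apply Lemma 3 and (2.6) with $\nu(x)=\|Bx\|$. The conditional risk is at most

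$$(1+C\varepsilon)\gamma(H)/\sqrt N\le(1+C\varepsilon)\gamma(G^*)/\sqrt n.$$

The last step uses (1.6) and the fact that the expected seminorm of a centered normal vector increases with its covariance.

Off $\mathcal E$ we still have $G\le(k/\varepsilon)\hat H$ and $\hat H\le(2k/\varepsilon)G^*$. Hence $\operatorname{Cov}_G\psi_{\hat H}\preceq2(k/\varepsilon)^2\Sigma(G^*)$. Standardizing by $\Sigma(G^*)$ on $\mathbf 1^\perp$ and using (2.5), we bound the conditional risk by $Ck^{3/2}\varepsilon^{-1}\gamma(G^*)/\sqrt n$. Since $k^{3/2}\varepsilon^{-1}P_G(\mathcal E^c)$ is negligible, (2.1) follows.

*Proof of* (2.2). Now take $H=\bar G^*$, with its $B$ and $\zeta$. By (1.3), $\sigma(H)\le(2\kappa/\varepsilon)H$. For $\theta\in\mathbb R^d$ put

$$G_\theta=H+\frac{B\theta}{\sqrt n},\qquad M(\theta)=\max_i\frac{|(B\theta)_i|}{\varepsilon\sqrt n\,h_i}.$$

Then $M$ is a norm, and $G_\theta\in\mathcal U(G)$ when $M(\theta)\le1$. Each linear form in the definition of $M$ has length at most
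$$2\kappa/(\varepsilon^2\sqrt n)=2\varepsilon^{3/2}/\sqrt{\log k}\le1.$$
Let $\varphi$ be the density of $N(0,\varepsilon^{-1}\mathrm{Id})$. The probability $q$ of $\{M\ge1/2\}$ under $\varphi$ is at most $2k\exp(-(\log k)/(32\varepsilon^2))$, which is negligible.

Give $\theta$ the prior density $\pi\propto\omega^2\varphi$, where $\omega=\min\{1,(2-2M)_+\}$. This density is Lipschitz and vanishes outside the compact set $\{M\le1\}$. The gradient in $\theta$ of the logarithm of the joint density of $(\theta,X_1,\dots,X_n)$ is $S=S_1+S_2$, where

$$S_1=\frac1{\sqrt n}\sum_{t=1}^n\frac{\zeta f_H}{f_{G_\theta}}(X_t),\qquad S_2=-\varepsilon\theta+\frac{2\nabla\omega}\omega.$$

Given $\theta$, the vector $\xi=e^{-\varepsilon}\zeta f_H/f_{G_\theta}$ is centered. Since $f_{G_\theta}\ge(1-\varepsilon)f_H$, it satisfies the hypotheses of Lemma 3. Thus, conditionally on $\theta$, $S_1\prec_{\alpha_1}e^{3\varepsilon}Z$, with $\alpha_1$ negligible and independent of $\theta$.

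The vector $S_2$ is centered. To compare it with $\sqrt\varepsilon Z$, we may therefore subtract an affine function from $F\in\mathcal C$ and assume $0\le F(x)\le|x|^2/2$. On $\{M<1/2\}$ we have $S_2=-\varepsilon\theta$. Elsewhere on the support of the prior, $\omega^2F(S_2)\le\varepsilon^2|\theta|^2+16$ almost everywhere. By the Cauchy–Schwarz inequality,

$$EF(S_2)\le\frac{EF(\sqrt\varepsilon Z)+Ck\sqrt q}{1-q}\le EF(\sqrt\varepsilon Z)+Ck\sqrt q.$$

The class $\mathcal C$ is closed under translation and under convolution with a normal law. We may thus replace first $S_1$ and then $S_2$ by independent normal vectors. Since $e^{6\varepsilon}+\varepsilon\le e^{8\varepsilon}$, this gives $S\prec_\alpha e^{4\varepsilon}Z$ with $\alpha$ negligible.

Any estimator can be written as $T=H+BU/\sqrt n$. With $W=U-\theta$ and $\nu(x)=\|Bx\|$, its Bayes risk is $E\nu(W)/\sqrt n$. We may assume this is finite and, by truncation and dominated convergence, that $U$ is bounded.

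Integration by parts in $\theta$ shows that $(W,S)$ satisfies (2.7). So does $(e^{4\varepsilon}W,e^{-4\varepsilon}S)$. Lemma 4 and (2.6) now give

$$\gamma(H)\le e^{4\varepsilon}E\nu(W)+2\sqrt\alpha\,\gamma(H).$$

Since $\gamma(H)=\gamma(G^*)/|G^*|_1^{1/2}$, this proves (2.2).

Finally, $\gamma(G^*)\le(1+3\varepsilon)^{1/2}\Gamma$ for all $G\in\Delta$, and $\gamma(G^*)\ge\gamma(G)$ for $G\in\Delta^\circ$. This gives (2.3) and completes the proof. ∎

For the $\ell_1$ norm, which is twice the total variation distance between mixing distributions, the risk is expressed by $\kappa$ itself.

**COROLLARY.** *For linearly independent components and the $\ell_1$ norm,*

$$R_n=(1+O(\varepsilon))\sqrt{\frac2{\pi n}}\;\kappa\qquad\text{if }\varepsilon\le\varepsilon_0, \tag{2.8}$$

*with a universal implied constant. For every $n\ge1$,*

$$c\min\Big\{\frac\kappa{\sqrt n},\frac1{\sqrt{\log k}}\Big\}\le R_n\le\min\Big\{\frac\kappa{\sqrt n},2\Big\}. \tag{2.9}$$

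**Proof.** Here $\Gamma=\sqrt{2/\pi}\,\kappa$, which gives (2.8). Since $R_n$ is nonincreasing, (2.8) at the sample size $\max\{n,\lceil C\kappa^2\log k\rceil\}$ gives the lower bound in (2.9). The bound $R_n\le2$ is trivial.

For $\delta>0$, let $H$ maximize $|\sigma(H)|_1+\delta\sum\log h_i$ over $\Delta^\circ$. Fix $G\in\Delta$ and put $v_i=E_G(\psi_{H,i}-h_i)^2$. Differentiating $I(H)^{-1}-HH^T$ shows that the derivative of $\sigma_i^2$ in the direction $G-H$ is $v_i-\sigma_i^2$. Stationarity gives $\sum(v_i-\sigma_i^2)/(2\sigma_i)\le\delta k$. Hence

$$\sum\sqrt{v_i}\le\sum\frac{v_i+\sigma_i^2}{2\sigma_i}\le\kappa+\delta k.$$

The sample mean of $\psi_H$ thus has maximal risk at most $(\kappa+\delta k)/\sqrt n$. Let $\delta\to0$. ∎

In particular, the number of observations needed for $\ell_1$ risk $\delta$ is $(1+o(1))\,2\kappa^2/(\pi\delta^2)$ whenever $\delta^2\log k\to0$, uniformly over the components.

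For the Euclidean and $\ell_1$ norms, $\hat G_n$ can be moved into $\Delta$ without increasing the loss. In the first case one projects. In the second, one sets the negative coordinates to zero and removes the same total mass from the others.

## 3. Some examples and the sharpness of the condition.

*Cyclic deconvolution.* Let $f_i(y)=f_0(y-i)$ on the integers modulo $k$. Suppose that all the coefficients $\phi_j=\sum_yf_0(y)e^{2\pi\mathrm ijy/k}$ are nonzero. The components form a basis of the functions on the sample space, so unbiasedness forces
$$\psi_{H,i}(y)=\frac1k\sum_j\phi_j^{-1}e^{2\pi\mathrm ij(y-i)/k}.$$
By concavity and cyclic symmetry, $|\sigma|_1$ is largest at the uniform weights. Parseval's identity gives

$$\kappa^2=\sum_{j=1}^{k-1}|\phi_j|^{-2}.$$

Thus (2.8) is an explicit formula for every such noise distribution. Without noise, $\kappa^2=k-1$ and we recover the constant of [14]. In that case (2.3) gives the exact constant in every norm as soon as $k\log k/n\to0$.

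*Sharpness.* For every family of components, (2.9) shows that the ratio of the $\ell_1$ minimax risk to $\Gamma/\sqrt n$ tends to zero if $n/\kappa^2\to0$. So a condition that covers all norms must contain the factor $\kappa^2$, although a particular norm may need fewer observations. The logarithm cannot be reduced either.

**PROPOSITION.** *Let $d\ge2$, $k=2^d$ and $A\ge1$. There is a sequence of linearly independent families of $k$ components, indexed by $n$, such that for the $\ell_1$ norm*

$$\frac{\kappa^2\log_2k}n\to A^6,\qquad \limsup_{n\to\infty}\frac{\sqrt n\,R_n}\kappa\le\frac2A.$$

Take $A=4$ and let $d$ grow. Since $1/2<\sqrt{2/\pi}$, the factor $\log k$ in the condition $n/(\kappa^2\log k)\to\infty$ cannot be replaced by any function that is $o(\log k)$.

**Proof.** Let both the sample space and the index set be $\{-1,1\}^d$. For $K\subset\{1,\dots,d\}$ write $z^K=\prod_{j\in K}z_j$. Put $\tau=A^3/d$. With respect to the uniform distribution, let

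$$f_z(y)=\sum_Ka_Kz^Ky^K,\qquad a_\emptyset=1,\quad a_{\{j\}}=\frac1{\tau\sqrt n},\quad a_K=n^{-1/4}\ \ (|K|\ge2).$$

For large $n$ these are linearly independent densities, and they tend uniformly to $1$. All limits below are for fixed $d$ and $A$, and are uniform in $G$.

As in the preceding example, $\psi_{H,z}(y)=k^{-1}\sum_Ka_K^{-1}z^Ky^K$. Hence $\psi_{H,z}(y)/\sqrt n\to\tau\langle z,y\rangle/k$, and
$$\kappa/\sqrt n\to\tau\sqrt d=A^3/\sqrt d.$$
This is the first assertion.

Write $G(K)=\sum_zg_zz^K$, and let $Y_K$ be the sample mean of $y^K$, so that $E_GY_K=a_KG(K)$. Let $\mathcal D$ be the convex set of $G'\in\Delta$ such that $|a_KG'(K)-Y_K|\le n^{-1/3}$ for all $|K|\ge2$. Let $T$ minimize
$$\sum_j\big(a_{\{j\}}G'(\{j\})-Y_{\{j\}}\big)^2$$
over $G'\in\mathcal D$. If $\mathcal D$ is empty, let $T$ be any point of $\Delta$.

The event $G\in\mathcal D$ has probability tending to one and the loss is bounded, so we may work on this event. Define $x,Z_n\in\mathbb R^d$ by
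$$x_j=T(\{j\})-G(\{j\}),\qquad Z_{n,j}=\sqrt n\,(Y_{\{j\}}-E_GY_{\{j\}}).$$
The inequality characterizing projection on a convex set gives $|x|^2\le\tau\langle x,Z_n\rangle$.

Since $|T(K)-G(K)|\le2n^{-1/12}$ for $|K|\ge2$, Fourier inversion gives $k(T_z-g_z)=\langle x,z\rangle+o(1)$. Using the Cauchy–Schwarz inequality and $T_z\ge0$, we obtain

$$|T-G|_1\le|x|+o(1),\qquad -\langle x,z\rangle\le kg_z+o(1).$$

Let $V$ be $Z_n$ with its coordinates clipped to $[-A,A]$. The numbers $p_z=\prod_j\frac12(1-z_jV_j/A)$ form a probability vector with $\sum p_zz=-V/A$. Therefore $\langle x,V\rangle\le Ak\sum p_zg_z+o(1)$, and so

$$|x|\le\Big(\tau Ak\sum_zp_zg_z\Big)^{1/2}+\tau|Z_n-V|+o(1).$$

By the central limit theorem, $Z_n$ converges in law to $Z$, and its second moments are bounded. Hence $Ep_z\to1/k$. The inequality $(|s|-A)_+\le s^2/(4A)$ also gives $\limsup E|Z_n-V|\le\sqrt d/A$. It follows that

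$$\limsup R_n\le\sqrt{\tau A}+\frac{\tau\sqrt d}A=\frac{2A^2}{\sqrt d}.$$

Dividing by $\lim\kappa/\sqrt n=A^3/\sqrt d$ completes the proof. ∎
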